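\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,times,enumitem}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ind}{\mathbb{I}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\OPT}{\mathrm{OPT_m}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\vw}{\bm{w}}
\newcommand{\vx}{\bm{x}}
\newcommand{\vu}{\bm{u}}
\newcommand{\vv}{\bm{v}}
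\newcommand{\vz}{\bm{z}}
\newcommand{\vg}{\bm{g}}
\newcommand{\vb}{\bm{b}}
\newcommand{\vxi}{\bm{\xi}}
\newcommand{\mI}{\bm{I}}

\title{The Price of Arbitrary Groups in Learning a Group DRO Neuron}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the problem of fitting a single neuron to $K$ groups with arbitrary labels so as to minimize the largest group loss. Cao, Li, Karmalkar, and Diakonikolas gave a constant-factor approximation when every group has subexponential tails and satisfies a margin condition. We ask how much of this guarantee survives when the two conditions are imposed only on the pooled population. Assuming the randomized Exponential Time Hypothesis, we prove that no polynomial-time proper learner has approximation ratio $(\log K)^{1/3}/(\log\log K)^{c}$, for a constant $c$, even for the ReLU and a product Laplace population. We also give an algorithm showing that the exponent $1/3$ is optimal for log-concave populations. More generally, for log-concave populations with tails $e^{-\Omega(r^a)}$, $1\le a<2$, we determine the tradeoff between time and accuracy: a ratio $C=(\log K)^b$ below the polynomial-time threshold takes time $\exp(\widetilde\Theta((\log K)^{2/a}/C^3))$. At $a=2$ the obstruction disappears. Every sub-Gaussian population with the margin property admits a constant ratio in polynomial time, however it is divided into groups.
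\end{abstract}

\section{Introduction}

Group Distributionally Robust Optimization (Group DRO) asks for one model that performs well on each of several subpopulations \cite{SKHL20}. The subpopulations that motivate it are usually the atypical ones. It is therefore natural to look for guarantees that assume something about the population as a whole and nothing about the way it is divided.

For nonconvex models, some assumption is needed even with one group. Fitting a neuron $\vx\mapsto\sigma(\vw\cdot\vx)$ with the ReLU activation $\sigma(t)=\max\{0,t\}$ is NP-hard to approximate within any constant factor of the optimal squared loss \cite{GKMR21}. Constant factors become attainable for structured covariates \cite{DGKKS20,DKTZ22}. In particular, a tail bound and a margin condition suffice \cite{WZDD23}.

Cao, Li, Karmalkar, and Diakonikolas \cite{CLKD26} extended this guarantee to $K$ groups, with a constant that does not depend on $K$. They require both conditions of \emph{every} group. A subpopulation of a well-behaved population need not satisfy either one: it may lie far out in the tail, or entirely on one side of a hyperplane. Can their result be improved so that the conditions are required only of the pooled population?

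We show that it cannot, and we quantify the loss. For log-concave populations, the best ratio attainable in polynomial time is $(\log K)^{1/3}$, up to powers of $\log\log K$. On the other hand, the improvement is possible if subexponential tails are strengthened to sub-Gaussian tails, and no smaller tail exponent suffices.

To our knowledge, no superconstant lower bound was known for a population satisfying these conditions. Known lower bounds for Gaussian covariates concern ratio $1$ \cite{GKK19,DKPZ21}, while those for large ratios place no regularity requirement on the covariates \cite{GKMR21}. The upper bound that follows from earlier work is $O(\log^2K)$, as explained below. We next define the problem, state the results, and outline the proofs. Appendix~\ref{app:related} discusses the literature further.

\subsection{Problem Setup}

Let $p_1,\dots,p_K$, with $K\ge3$, be distributions on $\R^d\times[-M,M]$. The \emph{population} is $p_0=\frac1K\sum_{i=1}^Kp_i$. The activation $\sigma$ is known, nondecreasing, and $1$-Lipschitz. It satisfies $\sigma(0)=0$ and $\sigma(t)-\sigma(t')\ge\alpha(t-t')$ for $t\ge t'\ge0$, where $\alpha>0$. Up to scaling, these are the activations of \cite{CLKD26} without the requirement of convexity. Our two distributional assumptions concern $p_0$ only.

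\begin{assumption}[Tails with Exponent $a$]\label{as:tail}
For some $a\in[1,2]$ and $B\ge1$, all unit vectors $\vu$ and all $r\ge1$ satisfy $\Pr_{p_0}[|\vu\cdot\vx|\ge r]\le\exp(-(r/B)^a)$.
\end{assumption}

\begin{assumption}[Uniform Margin]\label{as:margin}
For some $\gamma,\zeta\in(0,1]$, all unit vectors $\vu$ satisfy $\E_{p_0}[\vx\vx^\top\Ind\{\vu\cdot\vx\ge\gamma\}]\succeq\zeta\mI$.
\end{assumption}

For $a=1$, these are the conditions that \cite{CLKD26} impose on each $p_i$. We treat $a,\alpha,B,\gamma,\zeta$ as known constants. We call the population log-concave if its $\vx$-marginal is log-concave.

\begin{problem}[Group DRO Neuron with Arbitrary Groups]\label{prob}
Let $\cB(W)$ be the centered Euclidean ball of radius $W$, and define
\[
L_i(\vw)=\E_{p_i}(\sigma(\vw\cdot\vx)-y)^2,\qquad R(\vw)=\max_{i\in[K]}L_i(\vw),\qquad \OPT=R(\vw_*)=\min_{\vw\in\cB(W)}R(\vw).
\]
A learner is given $\epsilon>0$ and can sample from any group. It has \emph{ratio} $C$ if, with probability at least $0.9$, it returns $\widehat\vw\in\cB(W)$ with $R(\widehat\vw)\le C\,\OPT+\epsilon$. Polynomial time means polynomial in $d,K,W,M$, and $1/\epsilon$.
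\end{problem}

The function $R$ is the objective of \cite{CLKD26} with penalty parameter $\nu=0$. Their theorem bounds $\|\widehat\vw-\vw_*\|_2^2$ by $O(\OPT)+\epsilon$. Since their groups have bounded second moments, this gives a constant ratio through
\begin{equation}\label{eq:transfer}
L_i(\widehat\vw)\le 2L_i(\vw_*)+2\,\|\E_{p_i}\vx\vx^\top\|_{\rm op}\,\|\widehat\vw-\vw_*\|_2^2 .
\end{equation}
In our setting the distance bound is still available, because one can ignore the groups and apply the method of \cite{WZDD23} to $p_0$. However, the operator norm in \eqref{eq:transfer} can now be of order $(\log K)^{2/a}$. This approach gives ratio $O(\log^2K)$ for $a=1$ and $O(\log K)$ for Gaussian populations.

\subsection{Main Result}

\begin{theorem}[Informal; see Theorems~\ref{thm:lower} and~\ref{thm:upper}]
Consider Problem~\ref{prob} under Assumptions~\ref{as:tail} and~\ref{as:margin}, and let $b_a=\frac{2-a}{3a}$.
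\begin{enumerate}[nosep]
\item If $a=2$, a constant ratio is attainable in polynomial time.
\item If $a<2$, the best polynomial-time ratio for log-concave populations is $\widetilde\Theta((\log K)^{b_a})$.
\item For the same populations and fixed $0\le b<b_a$, the time needed for ratio $O((\log K)^b)$ is, apart from polynomial factors, $\exp(\widetilde\Theta((\log K)^{2/a-3b}))$.
\end{enumerate}
Here $\widetilde\Theta$ hides powers of $\log\log K$. The lower bounds are for the ReLU and assume the randomized Exponential Time Hypothesis.
\end{theorem}

Thus, for $a=1$, polynomial time gives ratio $\widetilde\Theta((\log K)^{1/3})$, and a constant ratio takes time $K^{\widetilde\Theta(\log K)}$. The construction also limits the result of \cite{CLKD26} within its original setting, where the ratio must grow polynomially with the tail parameter $B$ (Corollary~\ref{cor:B}).

\subsection{Technical Overview}

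Normalize $\OPT$ to $1$. Pooling locates $\vw_*$ up to constant distance, and a group of mass $1/K$ can contain points at distance $s\approx(\log K)^{1/a}$ from the bulk of the population. A ReLU of loss $1$ can afford to miss labels of size $\sqrt C$ on a $1/C$ fraction of a group. On that fraction, $\vw\cdot\vx$ may equal any negative number $-t$. Averaging $C$ such weight vectors, which miss different fractions, lowers every prediction by about $t/C$. The loss of the average reaches order $C$ once $t\approx C^{3/2}$. Each nonconvex choice of this kind uses $t^2/s^2\approx C^3/s^2$ of the available squared norm, so there is room for about $s^2/C^3$ choices. Our algorithm guesses that many corrections and takes gradient steps in between.

The lower bound must store nearly one bit of a hard instance in each choice. It therefore needs a reduction of near-linear size with a gap that is polynomial in the instance size. Parallel repetition is too expensive for this purpose. We instead use two kinds of constraints that groups can express. A group with label zero imposes a linear inequality, and a group with a positive label bounds the number of large entries in a block of coordinates. Both gadgets adapt the Set Cover reduction of \cite{GKMR21}.

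Our main construction is a hard system of such constraints. We distribute a constraint satisfaction problem of size $N$ over the roughly $\sqrt N$ nodes of a hypercube. We then record hashes of the local assignments in an array with about $\sqrt N$ rows and $\sqrt N$ columns. A row checks one node, and a column checks that neighboring nodes agree under one hash function. Rows and columns are short enough for their convex hulls to be approximated by subexponentially many inequalities. Sparsity forces a fractional solution to concentrate on short lists, on which the hashes are nearly injective. A single column then couples all the local assignments consistently. Finally, we realize the groups inside a product distribution.

\section{Preliminaries}

Logarithms are natural unless a base is given. The symbol $\E_j$ denotes the average over an index $j$. For a map $g:\Sigma\to[m]$ and $\mu\in\R^\Sigma$, the push-forward $g\mu\in\R^m$ has entries $(g\mu)(l)=\sum_{x:g(x)=l}\mu(x)$. We write $\bm 1_l$ for the $l$th standard basis vector.

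The randomized Exponential Time Hypothesis (rETH), together with the sparsification lemma \cite{IPZ01}, implies that no bounded-error algorithm decides 3SAT instances with $N_0$ clauses in time $2^{o(N_0)}$. We use two further published results.

\begin{fact}[Quasilinear PCP \cite{Din07}]\label{fact:pcp}
There are a finite alphabet $\Gamma$, constants $\Delta\ge1$ and $\delta_0\in(0,1)$, and a polynomial-time map from 3SAT instances with $N_0$ clauses to binary constraint satisfaction problems (CSPs) over $\Gamma$ with the following properties. The CSP has $N$ constraints, where $N_0\le N\le N_0\log^{O(1)}N_0$, and each variable occurs in between $1$ and $\Delta$ of them. If the formula is satisfiable, so is the CSP. Otherwise, every assignment violates at least $\delta_0N$ constraints.
\end{fact}

\begin{fact}[Paouris' Inequality {\cite{Pao06}, \cite[Theorem 2]{ALLOPT14}}]\label{fact:paouris}
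There is an absolute constant $c$ such that every log-concave random vector $\vx$ and every $q\ge1$ satisfy
$(\E\|\vx\|_2^q)^{1/q}\le c\big(\E\|\vx\|_2+\sup_{\|\vu\|_2=1}(\E|\vu\cdot\vx|^q)^{1/q}\big)$.
\end{fact}

A family of maps $g_1,\dots,g_r:\Sigma\to[m]$ is \emph{$(\ell,\eta)$-expanding} if $\E_j|g_j(S)|\ge(1-\eta)|S|$ for all $S\subseteq\Sigma$ with $|S|\le\ell$. The next lemma collects standard properties of such families (see \cite{GUV09,BGIKS08}). We prove it in Appendix~\ref{app:prelim}.

\begin{lemma}[Expanding Families]\label{lem:hash}
Let $\Sigma$ be finite, let $\ell$ be a positive integer, and let $0<\eta<1/4$. If $m\ge8\ell/\eta$ and $r\ge\log_2(200|\Sigma|)/\eta$, then $r$ independent uniformly random maps are $(\ell,\eta)$-expanding with probability at least $0.99$. Every $(\ell,\eta)$-expanding family has the following properties.
\begin{enumerate}[label=(\alph*),nosep]
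\item Given sets $T_j\subseteq[m]$ of size at most $\ell/4$, there is $S\subseteq\Sigma$ with $|S|\le\ell$ such that $\mu(S^c)\le2\,\E_j(g_j\mu)(T_j^c)$ for every distribution $\mu$ on $\Sigma$.
\item Given a distribution $\mu$ and a set $S$ with $|S|\le\ell$, there are maps $D_j:[m]\to\Sigma$ such that $\E_j\Pr_{x\sim\mu}[D_j(g_j(x))\ne x]\le\eta+\mu(S^c)$.
\item If $\mu\in\R^\Sigma$ has at most $\ell$ nonzero entries, then $\|\mu\|_1\le2\,\E_j\|g_j\mu\|_1$.
\end{enumerate}
\end{lemma}

The population in our lower bound is the log-concave product distribution $\pi$ on $\R^d$ with density proportional to $\exp(-\sum_j|2x_j|^a)$. The following routine lemma is also proved in Appendix~\ref{app:prelim}.

\begin{lemma}[The Product Population]\label{lem:pi}
The coordinates of $\pi$ have variance in $[1/8,1/2]$, and $\pi$ satisfies Assumptions~\ref{as:tail} and~\ref{as:margin} with constants independent of $d$.
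\end{lemma}

\section{Hardness Analysis}

This section proves the lower bound. We first state it, then construct the system of constraints, prove its soundness, and convert it into groups.

\subsection{Main Result}

\begin{theorem}[Main Theorem]\label{thm:lower}
Fix $a\in[1,2)$ and assume rETH. There is a constant $c$ for which the following hold.
\begin{enumerate}[label=(\roman*),nosep]
\item No polynomial-time learner has ratio $(\log K)^{b_a}/(\log\log K)^c$ for all large $K$.
\item For fixed $0\le b<b_a$, no learner with ratio $O((\log K)^b)$ runs in time
\[
\poly(K)\cdot\exp\big((\log K)^{2/a-3b}/(\log\log K)^c\big).
\]
\end{enumerate}
Both statements hold for the ReLU with $W=2$, $\epsilon=1$, and $d,M\le\log^{O(1)}K$, on instances in which the $\vx$-marginal of $p_0$ equals $\pi$ and the $\vx$-marginal of every group is at least $\pi/2$.
\end{theorem}

\begin{corollary}[Dependence on the Tail Parameter]\label{cor:B}
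Suppose, as in \cite{CLKD26}, that every group satisfies Assumption~\ref{as:tail} with $a=1$ and Assumption~\ref{as:margin}. Let $\gamma,\zeta$ be sufficiently small absolute constants, and let $B$ be part of the input. Under rETH, for every $\delta>0$, no ReLU learner whose running time is polynomial in all parameters, including $B$, has ratio $O(B^{1/3-\delta})$.
\end{corollary}

\subsection{A System of Linear and Sparsity Constraints}\label{sec:system}

Fix a CSP from Fact~\ref{fact:pcp} with $N$ sufficiently large, and fix an integer $H\ge1$. In this section, $\tO$ hides powers of $\log(HN)$. Choose $k=2^h\in[\sqrt N,2\sqrt N)$ and set
\[
\eta=\lceil400h^2/\delta_0\rceil^{-1},\qquad \ell=16H^2,\qquad m=8\ell/\eta .
\]

\paragraph{Routing.}
We use random bit-fixing routes \cite{VB81} on the hypercube $\{0,1\}^h$, whose edge set we denote by $E$. Give each variable an independent uniformly random \emph{home} node. For each constraint, join the homes of its two variables by the path that corrects bits from left to right. Each of the $h+1$ hybrid strings along this path is uniformly distributed. The number of paths through a fixed node therefore has mean at most $(h+1)N/k\le2hk$. Its variance is at most $4\Delta hk$, since paths of constraints with no common variable are independent. By Chebyshev's inequality and a union bound, with probability at least $1-\Delta/h$, every node lies on at most $4hk$ paths. We assume that this holds.

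For a node $u$, let $V_u$ be the set of variables of the constraints whose paths visit $u$. Let $A_u\subseteq\Gamma^{V_u}$ be the set of assignments satisfying these constraints. If some $A_u$ is empty, the CSP is unsatisfiable and the reduction rejects. For an edge $e=uu'$ and $\chi\in A_u\cup A_{u'}$, let $\chi|_e$ be the restriction of $\chi$ to $V_u\cap V_{u'}$. We list it in a fixed order and pad it with a fixed symbol to obtain a string in $\Sigma_1=\Gamma^{8hk}$.

\begin{lemma}[Local Assignments]\label{lem:local}
Suppose that $\chi_u\in A_u$ for all $u$, and that $\chi_u|_e\ne\chi_{u'}|_e$ for at most a $46\eta$ fraction of the edges $e=uu'$. Then the CSP is satisfiable.
\end{lemma}

\begin{proof}
Give each variable the value it has at its home. A constraint is satisfied unless its path uses an edge of disagreement. Hence at most $46\eta\cdot(hk/2)\cdot4hk<368\eta h^2N<\delta_0N$ constraints are violated. Now apply Fact~\ref{fact:pcp}.
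\end{proof}

\paragraph{Hashing.}
Put $\Sigma_2=[8m]^h$ and $r_t=\lceil\log_2(200|\Sigma_t|)/\eta\rceil$ for $t=1,2$. Draw random maps
\[
f_1,\dots,f_{r_1}:\Sigma_1\to[8m],\qquad g_1,\dots,g_{r_2}:\Sigma_2\to[m].
\]
We assume that the first family is $(8\ell,\eta)$-expanding and the second is $(\ell,\eta)$-expanding. By Lemma~\ref{lem:hash}, all our assumptions on the random choices hold together with probability at least $0.97$.

Order the $h$ edges at a node by their directions. The $i$th \emph{fingerprint} of $\chi\in A_u$ is
\[
\phi_{u,i}(\chi)=\big(f_i(\chi|_e)\big)_{e\ni u}\in\Sigma_2 .
\]
Similarly, for an edge labeling $\omega\in[8m]^E$, write $\omega|_u=(\omega_e)_{e\ni u}\in\Sigma_2$.

\paragraph{The array.}
A \emph{cell} is a triple $c=(u,i,j)\in\{0,1\}^h\times[r_1]\times[r_2]$. There are $n=kr_1r_2$ cells, and each carries an unknown vector $\vz_c\in\R^m$. \emph{Row} $u$ consists of the cells with first entry $u$, and \emph{column} $i$ consists of those with second entry $i$. A \emph{line} is a row or a column. To each line $\cL$ we attach a polytope $P_\cL\subseteq(\R^m)^\cL$:
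\begin{align*}
P_{\text{row }u}&=\operatorname{conv}\big\{(\bm1_{g_j(\phi_{u,i}(\chi))})_{i,j}:\chi\in A_u\big\},\\
P_{\text{column }i}&=\operatorname{conv}\big\{(\bm1_{g_j(\omega|_u)})_{u,j}:\omega\in[8m]^E\big\}.
\end{align*}
Since $k\le r_1=\tO(k)$ and $r_2=\tO(1)$, we have
\begin{equation}\label{eq:sizes}
m=\tO(H^2),\qquad n=\tO(N),\qquad |\cL|\le r_1r_2=\tO(\sqrt N).
\end{equation}

\begin{definition}
An array $\vz=(\vz_c)_c$ is \emph{integral} if every $\vz_c$ is a standard basis vector and the restriction $\vz_\cL$ lies in $P_\cL$ for every line. It is \emph{admissible} if
\begin{enumerate}[label=(A\arabic*),nosep]
\item for every line $\cL$, the $\ell_1$ distance from $\vz_\cL$ to $P_\cL$ is at most $\eta|\cL|$; and
\item for every cell $c$, the set $T_c=\{l:\vz_c(l)>\eta/m\}$ has size at most $\ell/4$.
\end{enumerate}
\end{definition}

A satisfying assignment gives an integral array: use its restriction to $V_u$ in row $u$, and use the $f_i$-hashes of its edge restrictions as the labeling $\omega$ in column $i$.

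\subsection{Soundness}

The converse holds even for admissible arrays, which may have $\ell/4=\eta m/32$ large entries in every cell.

\begin{proposition}[Soundness]\label{prop:sound}
If an admissible array exists, then the CSP is satisfiable.
\end{proposition}

\begin{proof}
A point of a row polytope is given by a distribution $\mu_u$ on $A_u$, and a point of a column polytope by a distribution $\tau_i$ on $[8m]^E$. Let $\mu_{u,i}$ be the law of $\phi_{u,i}(\chi)$ for $\chi\sim\mu_u$, and let $\tau_{u,i}$ be the law of $\omega|_u$ for $\omega\sim\tau_i$. By (A1), we can choose these distributions so that
\begin{equation}\label{eq:marg}
\E_{i,j}\|g_j\mu_{u,i}-\vz_{u,i,j}\|_1\le\eta\quad\text{for all }u,\qquad
\E_{u,j}\|g_j\tau_{u,i}-\vz_{u,i,j}\|_1\le\eta\quad\text{for all }i.
\end{equation}

\textbf{1. Fingerprints lie in short lists.}
By the definition of $T_c$, every probability vector $\theta\in\R^m$ satisfies $\theta([m]\setminus T_c)\le\|\theta-\vz_c\|_1+\eta$. For each pair $(u,i)$, condition (A2) lets us apply Lemma~\ref{lem:hash}(a) to the sets $(T_{u,i,j})_j$. This gives $S_{u,i}\subseteq\Sigma_2$ of size at most $\ell$. By \eqref{eq:marg},
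\begin{equation}\label{eq:lists}
\E_i\,\mu_{u,i}(S_{u,i}^c)\le4\eta\quad\text{for all }u,\qquad
\E_u\,\tau_{u,i}(S_{u,i}^c)\le4\eta\quad\text{for all }i.
\end{equation}

\textbf{2. Rows and columns agree on fingerprints.}
Let $\beta_{u,i}=\mu_{u,i}(S_{u,i}^c)+\tau_{u,i}(S_{u,i}^c)$. Restricting $\mu_{u,i}-\tau_{u,i}$ to $S_{u,i}$ changes this vector, and each of its push-forwards, by at most $\beta_{u,i}$ in $\ell_1$. Lemma~\ref{lem:hash}(c), applied to the restriction, therefore gives
\[
\|\mu_{u,i}-\tau_{u,i}\|_1\le2\,\E_j\|g_j\mu_{u,i}-g_j\tau_{u,i}\|_1+3\beta_{u,i}.
\]
By \eqref{eq:marg} and \eqref{eq:lists}, the right side has average at most $4\eta+24\eta$. In terms of total variation distance,
\begin{equation}\label{eq:tv}
\E_{u,i}\,\mathrm{TV}(\mu_{u,i},\tau_{u,i})\le14\eta .
\end{equation}

\textbf{3. Edge hashes can be decoded.}
Fix an edge $e=uu'$. Let $\bar\mu_e$ be the equal mixture of the laws of $\chi|_e$ under $\mu_u$ and under $\mu_{u'}$. Let $U_i\subseteq[8m]$ be the set of entries in direction $e$ of the strings in $S_{u,i}\cup S_{u',i}$. Then $|U_i|\le2\ell$, and \eqref{eq:lists} gives $\E_i(f_i\bar\mu_e)(U_i^c)\le4\eta$.

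Apply Lemma~\ref{lem:hash} to the $(8\ell,\eta)$-expanding family $(f_i)$. Part (a) gives a set of at most $8\ell$ strings whose $\bar\mu_e$-mass is at least $1-8\eta$. Part (b) then gives decoders $D_{e,i}$ whose average failure probability under $\bar\mu_e$ is at most $9\eta$. Thus
\begin{equation}\label{eq:decode}
\sum_{v\in\{u,u'\}}\E_i\Pr_{\chi\sim\mu_v}\big[D_{e,i}(f_i(\chi|_e))\ne\chi|_e\big]\le18\eta .
\end{equation}

\textbf{4. One column couples all nodes.}
Draw $i$ uniformly and then draw $\omega\sim\tau_i$. For each $u$, draw a string with law $\mu_{u,i}$ that is optimally coupled to $\omega|_u$. Then draw $\chi_u$ from $\mu_u$ conditioned on having this string as its $i$th fingerprint. Given $i$, the assignment $\chi_u$ has law $\mu_u$, and $\phi_{u,i}(\chi_u)\ne\omega|_u$ with probability $\mathrm{TV}(\mu_{u,i},\tau_{u,i})$.

Suppose that at both ends of $e=uu'$ the fingerprint matches $\omega$ and the decoder succeeds. Then $\chi_u|_e=D_{e,i}(\omega_e)=\chi_{u'}|_e$. Since the hypercube is regular, \eqref{eq:tv} and \eqref{eq:decode} bound the expected fraction of edges of disagreement by $2\cdot14\eta+18\eta=46\eta$. Some outcome therefore satisfies the hypothesis of Lemma~\ref{lem:local}.
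\end{proof}

\subsection{From Constraints to Groups}

Let $\sigma$ be the ReLU, let $d=1+nm$, and write weight vectors as $\vw=(w_0,\vz/\sqrt n)$. Set
\[
s=m^{3/2}\sqrt n/\eta=\tO(H^3\sqrt N).
\]
For a line $\cL$, let $\Phi_\cL(\vxi)=\max_{\vv\in P_\cL}\vxi\cdot\vv$. Points of $P_\cL$ have $\ell_1$ norm $|\cL|$, so $|\Phi_\cL(\vxi)|\le|\cL|$ whenever $\|\vxi\|_\infty\le1$. Let $G$ be the set of multiples of $\eta/6$ in $[-1,1]$, which contains $\pm1$.

We first define finitely supported distributions on labeled points $(\bar\vx,y)$, called \emph{tests}.
\begin{itemize}[nosep]
\item The \emph{anchor test} is the point $\bar\vx=(s,\bm0)$ with label $s$.
\item The \emph{test of cell $c$} draws $l\in[m]$ uniformly and returns $\bar\vx=(\sqrt m,-s\bm1_{c,l})$ with label $\sqrt m$.
\item For each line $\cL$ and each $\vxi\in G^{\cL\times[m]}$, extended by zeros, there is a \emph{line test}. It is the point $\bar\vx=\frac{4H}{\eta|\cL|}(-\Phi_\cL(\vxi),\sqrt n\,\vxi)$ with label $0$.
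\end{itemize}

\begin{lemma}[Tests]\label{lem:tests}
If $\vz$ is integral and $w_0=1$, then $\|\vw\|_2^2=2$ and $\vw$ has squared loss at most $1$ on every test. If a vector $\vw\in\R^d$ has squared loss at most $H^2$ on every test, then $\vz$ is admissible.
\end{lemma}

\begin{proof}
On the three kinds of tests, $\vw\cdot\bar\vx$ equals, respectively,
\[
sw_0,\qquad \sqrt m\Big(w_0-\frac m\eta\vz_c(l)\Big),\qquad \frac{4H}{\eta|\cL|}\big(\vxi\cdot\vz_\cL-w_0\Phi_\cL(\vxi)\big).
\]
In the integral case, the anchor and line tests have loss zero. A cell test has error $\sqrt m$ for one value of $l$ and error zero for the others, so its loss is $1$.

Now suppose that all losses are at most $H^2$. Since $H<s$, the anchor gives $|w_0-1|\le H/s\le\eta/4$. In the test of cell $c$, each $l\in T_c$ then has prediction at most $\sqrt m/2$ and contributes at least $1/4$ to the loss. Hence $|T_c|\le4H^2=\ell/4$, which is (A2).

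The line tests give $\vxi\cdot\vz_\cL-w_0\Phi_\cL(\vxi)\le\eta|\cL|/4$, and therefore
\begin{equation}\label{eq:grid}
\vxi\cdot\vz_\cL-\Phi_\cL(\vxi)\le\eta|\cL|/2\qquad\text{for all }\vxi\in G^{\cL\times[m]}.
\end{equation}
Taking $\vxi$ to be the sign vector of $\vz_\cL$ shows that $\|\vz_\cL\|_1\le2|\cL|$. The left side of \eqref{eq:grid} is thus $3|\cL|$-Lipschitz in $\vxi$ with respect to $\ell_\infty$. It is consequently at most $\eta|\cL|$ on the entire cube $\|\vxi\|_\infty\le1$. By duality, its maximum over that cube is the $\ell_1$ distance from $\vz_\cL$ to $P_\cL$. This proves (A1).
\end{proof}

\begin{lemma}[Embedding in the Population]\label{lem:embed}
There is $K_0$ with $(\log K_0)^{1/a}=\tO(H^3\sqrt N)$ such that, for every $K\ge K_0$, there are $K$ groups with the following properties.
\begin{enumerate}[label=(\alph*),nosep]
\item Their $\vx$-marginals average to $\pi$, and each is at least $\pi/2$.
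\item If the CSP is satisfiable, then $\OPT\le4$ for $W=2$.
\item Every $\vw\in\cB(2)$ has loss at most $(\sqrt{2R(\vw)}+\sqrt2)^2$ on every test.
\item The tests can be constructed, and each group can be sampled, in expected time $\poly(K)$.
\end{enumerate}
\end{lemma}

\begin{proof}
There are $K'\le1+n+(k+r_1)(13/\eta)^{r_1r_2m}$ tests. Each test point has at most $r_1r_2m+1$ nonzero coordinates. Its $\ell_1$ norm is at most $2s$; for line tests this follows from $4H(1+m\sqrt n)/\eta\le s$, which holds because $\sqrt m\ge8H$.

\emph{Smooth} a test by adding independent noise to the coordinates of $\bar\vx$ and keeping the label. The noise is uniform on $[-1,1]$ where $\bar x_j\ne0$, and it has the coordinate law of $\pi$ elsewhere. Given $\bar\vx$, it is centered with covariance at most $\mI/2$. By the triangle inequality in $L^2$, smoothing changes the square root of the loss of $\vw$ by at most $\|\vw\|_2/\sqrt2$. Since $\int e^{-|2t|^a}dt\le1$, the density of a smoothed point relative to $\pi$ is at most
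\[
\exp\Big(\sum_{j:\bar x_j\ne0}(2|\bar x_j|+2)^a\Big)\le Q:=\exp\big((4s+2r_1r_2m+2)^a\big).
\]

Let $K\ge2K'Q$. Each of the first $K'$ groups is the equal mixture of a smoothed test and of $\pi$ with label zero. Call their $\vx$-densities $\pi_1,\dots,\pi_{K'}$. The remaining groups have label zero and $\vx$-density
\[
\frac{K\pi-\sum_{i\le K'}\pi_i}{K-K'},
\]
which lies between $\pi/2$ and $2\pi$. This proves (a), and the smoothing bound proves (c).

For (b), take the vector $\vw$ of an integral array. Its loss is at most $(1+1)^2$ on a smoothed test, at most $1$ on $\pi$ with label zero, and at most $2$ on each of the remaining groups.

For (d), the hash tables and the lists of polytope vertices have size $\exp(\tO(\sqrt N))$, so all values $\Phi_\cL(\vxi)$ can be found by enumeration. The first $K'$ groups are sampled directly. To sample one of the others, draw $\vx\sim\pi$ and accept it with probability $1-\sum_i\pi_i(\vx)/(K\pi(\vx))\ge1/2$. Let $K_0$ be the maximum of $2K'Q$ and the size of the tables and lists. The bound on $K_0$ follows from \eqref{eq:sizes}.
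\end{proof}

\subsection{Proof of Main Theorem}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Given a formula with $N_0$ clauses and a ratio $C\ge1$, apply the construction with $H=\lceil\sqrt{12C}\rceil+2$. By Fact~\ref{fact:pcp}, there is a constant $c_1$ such that Lemma~\ref{lem:embed} applies whenever
\begin{equation}\label{eq:budget}
(\log K)^{2/a}\ge C^3N_0\log^{c_1}(CN_0).
\end{equation}
In that case $d=\tO(H^2N)$ and $M=s$ are at most $\log^{O(1)}K$.

Run a learner of ratio $C$ on the groups with $\epsilon=1$. Accept if it returns, within its time bound, a vector whose loss is at most $H^2$ on every test. If the formula is satisfiable and the learner succeeds, then $R(\widehat\vw)\le4C+1\le6C$. By Lemma~\ref{lem:embed}(c), every test loss is then below $(H-1/2)^2$, so we accept. If the formula is unsatisfiable, Lemma~\ref{lem:tests} and Proposition~\ref{prop:sound} show that no vector is accepted. Including the random choices of Section~\ref{sec:system}, the procedure is correct with probability at least $0.87$. Its time is that of the learner multiplied by $\poly(K)$. The slack in the test and in the success probability allows finite-precision arithmetic and truncated rejection sampling.

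Set $c=c_1+2$. For (i), take $K=2^{\lceil N_0/\log N_0\rceil}$ and $C=(\log K)^{b_a}/(\log\log K)^c$. Since $3b_a=2/a-1$, the right side of \eqref{eq:budget} is $O((\log K)^{2/a}(\log N_0)^{c_1+1-3c})$. Thus \eqref{eq:budget} holds for large $N_0$. A polynomial-time learner would decide the formula in time $\poly(K)=2^{o(N_0)}$, contradicting rETH.

For (ii), take the least $K$ with $(\log K)^{2/a-3b}\ge N_0\log^{c_1+1}N_0$. For $C=O((\log K)^b)$, condition \eqref{eq:budget} holds for large $N_0$. Since $2/a-3b>1$, we have $\log K=o(N_0)$. Moreover, $(\log K)^{2/a-3b}/(\log\log K)^c=O(N_0/\log N_0)$. The total time would again be $2^{o(N_0)}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:B}]
Use the instances of Theorem~\ref{thm:lower} with $a=1$. Every group marginal lies between $\pi/2$ and $K\pi$. The lower bound gives the margin condition with absolute constants. By Chebyshev's inequality for $\pi$, it also gives $\Pr_{p_i}[|\vu\cdot\vx|\ge1]\le3/4$ for unit $\vu$. Hence, for $r\ge1$,
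\[
\Pr_{p_i}[|\vu\cdot\vx|\ge r]\le\min\{3/4,\,Ke^{-\Omega(r)}\}\le e^{-\Omega(r/\log K)}.
\]
Every group thus has $B=O(\log K)$, and Theorem~\ref{thm:lower}(i) applies.
\end{proof}

The reduction only needs $R(\widehat\vw)\le4C+2$. It therefore also applies to the penalized risk of \cite{CLKD26} whenever the penalty is at most $1$ on the simplex. This includes the KL penalty with $\nu\le1/\log K$ and the $\chi^2$ penalty with $\nu\le1/K$.

\section{A Matching Algorithm}

We now show that the exponents in Theorem~\ref{thm:lower} cannot be improved for log-concave populations. Put $\Lambda_0=1$ if the population is known to be log-concave, and $\Lambda_0=(\log K)^{2/a-1}$ otherwise. When $a=2$, we have $\Lambda_0=1$ in both cases.

\begin{theorem}[Upper Bound]\label{thm:upper}
Under Assumptions~\ref{as:tail} and~\ref{as:margin}, there is a constant $C_0$ such that, for every $C\ge C_0\sqrt{\Lambda_0}$, some learner has ratio $C$, uses $\poly(d,K,W,M,C/\epsilon)$ samples, and runs in time
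\[
\poly(d,K,W,M,C/\epsilon)\cdot\exp\Big(O\Big(\frac{(\log K)^{2/a}\log C}{C^3}\Big)\Big).
\]
In particular, polynomial time suffices for ratio $O((\log K)^{1/a-1/2})$ in general, and for ratio $O((\log K)^{b_a}(\log\log K)^{1/3})$ when the population is log-concave.
\end{theorem}

\subsection{Preprocessing}

The first stage finds a starting point from pooled data. It also splits the covariates of each group into a part of bounded norm and a part of bounded variance. The proof is in Appendix~\ref{app:pre}.

\begin{lemma}[Preprocessing]\label{lem:pre}
There are known numbers $D,\Lambda\ge1$ and $s\ge\sqrt\Lambda$, with $D=O(1)$, $\Lambda=O(\Lambda_0)$, and $s=O((\log K)^{1/a})$, for which the following holds. In time $\poly(d,K,W,M,1/\epsilon')$, one can compute $\vw_0\in\cB(W)$, empirical distributions $\widehat p_i$ with losses $\widehat L_i$, and efficiently computable maps $\vb_i:\R^d\to\R^d$ such that, with probability at least $0.95$, for all $i\in[K]$:
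\begin{enumerate}[label=(P\arabic*),nosep]
\item $\|\vw_0-\vw_*\|_2^2\le D(\OPT+\epsilon')$;
\item $|\widehat L_i(\vw)-L_i(\vw)|\le\epsilon'$ for all $\vw\in\cB(W)$;
\item $\|\vb_i(\vx)\|_2\le s$ for all $\vx$, and $\E_{\widehat p_i}(\vx-\vb_i(\vx))(\vx-\vb_i(\vx))^\top\preceq\Lambda\mI$.
\end{enumerate}
\end{lemma}

\subsection{Convergence Analysis}

The second stage repeats the random walk in Algorithm~\ref{alg}, where $\Pi$ is the projection onto $\cB(W)$. The parameter $\rho^2$ is a guess for the optimal loss. Guessing corrections in a few directions is in the spirit of the margin-halfspace algorithms of \cite{DKM19}, and restarting a short walk follows \cite{Sch99}.

\begin{algorithm}[ht]
\caption{Gradient Steps with Rare Jumps}\label{alg}
\KwIn{The output of Lemma~\ref{lem:pre}; $\rho>0$; $\kappa\ge100\sqrt{\Lambda D}$.}
$\vw\leftarrow\vw_0$, \ $t\leftarrow\kappa^{3/2}/200$\;
\For{$\lfloor128Ds^2/\kappa\rfloor+1$ iterations}{
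\lIf{$\max_i\widehat L_i(\vw)\le\kappa\rho^2$}{\Return $\vw$}
Choose $i$ with $\widehat L_i(\vw)>\kappa\rho^2$, and toss a coin that shows heads with probability $\kappa^{-2}$\;
\eIf{the coin shows tails}{
$r\leftarrow\sigma(\vw\cdot\vx)-y$, \ $\psi\leftarrow r\,\Ind\{r^2\ge\kappa\rho^2/2\}$, \ $\vg\leftarrow\E_{\widehat p_i}[\psi\vx]$\;
$\vw\leftarrow\Pi\big(\vw-\vg/(16s^2)\big)$\;
}{
Draw $\vx\sim\widehat p_i$, a uniform sign, and an integer $j\ge0$ with probability $2^{-j-1}$\;
$\vw\leftarrow\Pi\big(\vw\pm2^jt\rho\,\vb_i(\vx)/s^2\big)$\;
}
}
\end{algorithm}

\begin{lemma}[Progress]\label{lem:progress}
Let $\lambda=2\cdot10^5s^2\log\kappa/\kappa^3$. Assume (P3) and $\max_i\widehat L_i(\vw_*)\le\rho^2$. Consider an iteration that starts at $\vw$ with $\|\vw-\vw_*\|_2^2\le D\rho^2$ and does not return. There is $\delta\ge\kappa/(128s^2)$ such that, with probability at least $e^{-\lambda\delta}$, the iteration decreases $\|\vw-\vw_*\|_2^2/\rho^2$ by at least $\delta$.
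\end{lemma}

\begin{proof}
We may take $\rho=1$, by dividing weights and labels by $\rho$ and replacing $\sigma$ with $\sigma(\rho\,\cdot)/\rho$. Write $\vv=\vw-\vw_*$, $\vb=\vb_i(\vx)$, and $r_*=\sigma(\vw_*\cdot\vx)-y$. Expectations are over $\widehat p_i$. Projection does not increase the distance to $\vw_*$, so we ignore it. The two cases depend on
\[
Z=\E\big[(\vv\cdot\vb)^2\,\Ind\{|\vv\cdot\vb|\ge t\}\big].
\]

\textbf{Case 1: $Z\le1$.} We show that the gradient step makes progress. Let $V=\E\psi^2$. Then $V\ge\widehat L_i(\vw)-\kappa/2\ge\kappa/2$, and (P3) gives $\|\vg\|_2\le\sqrt V(s+\sqrt\Lambda)\le2s\sqrt V$.

Let $\cE$ be the event that $\psi\ne0$ and $|r_*|>|r|/2$. Since $\E r_*^2\le1$, and since $|\psi|\ge\sqrt{\kappa/2}$ on $\cE$,
\[
\E[\psi^2\Ind_\cE]\le4,\qquad \E[|\psi|\Ind_\cE]\le6/\sqrt\kappa .
\]
If $\psi\ne0$ and $\cE$ fails, then $\sigma(\vw\cdot\vx)-\sigma(\vw_*\cdot\vx)=r-r_*$ has the sign of $r$ and magnitude at least $|r|/2$. As $\sigma$ is nondecreasing and $1$-Lipschitz, it follows that $\psi\,(\vv\cdot\vx)\ge\psi^2/2$ outside $\cE$. On $\cE$ we use
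\[
|\vv\cdot\vx|\le|\vv\cdot(\vx-\vb)|+t+|\vv\cdot\vb|\,\Ind\{|\vv\cdot\vb|\ge t\}.
\]
The Cauchy--Schwarz inequality and $\kappa\ge100\sqrt{\Lambda D}\ge100$ now give
\[
\vg\cdot\vv\ge\frac{V-4}{2}-2\sqrt{\Lambda D}-\frac{6t}{\sqrt\kappa}-2\sqrt Z\ge\frac V2-0.09\kappa\ge\frac V4 .
\]
The gradient step therefore decreases $\|\vv\|_2^2$ by at least
\[
\frac{\vg\cdot\vv}{8s^2}-\frac{\|\vg\|_2^2}{256s^4}\ge\frac{V}{64s^2}\ge\delta:=\frac{\kappa}{128s^2}.
\]
It is taken with probability $1-\kappa^{-2}\ge e^{-2/\kappa^2}\ge e^{-\lambda\delta}$.

\textbf{Case 2: $Z>1$.} We show that a jump makes progress. There is $j\ge0$ with
\[
\Pr[|\vv\cdot\vb|\ge2^jt]\ge8^{-j-1}t^{-2},
\]
since otherwise $Z\le\sum_{j\ge0}4^{j+1}8^{-j-1}=1$. Suppose that the algorithm jumps with this $j$, with such a point, and with the sign opposite to that of $\vv\cdot\vb$. Since $\|\vb\|_2\le s$, the decrease in $\|\vv\|_2^2$ is at least $\delta:=4^jt^2/s^2\ge\kappa/(128s^2)$. These choices have probability at least
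\[
\kappa^{-2}\cdot2^{-j-2}\cdot8^{-j-1}t^{-2}\ge\kappa^{-5}16^{-j}\ge\kappa^{-5\cdot4^j}=e^{-\lambda\delta}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Set $\kappa=C/2$ and $\epsilon'=\epsilon/(2C)$. For a sufficiently large $C_0$, we have $\kappa\ge100\sqrt{\Lambda D}$. Apply Lemma~\ref{lem:pre} and assume (P1)--(P3). Try every value $\rho^2\in\{\epsilon',2\epsilon',4\epsilon',\dots\}$ up to $2(M^2+\epsilon')$. Since $\OPT\le R(\bm0)\le M^2$, one of them satisfies
\[
\OPT+\epsilon'\le\rho^2\le2(\OPT+\epsilon').
\]
For this value, $\max_i\widehat L_i(\vw_*)\le\rho^2$ and $\|\vw_0-\vw_*\|_2^2\le D\rho^2$.

Write $X=\|\vw-\vw_*\|_2^2/\rho^2$. We claim that a walk with $X\le D$ and more than $128s^2X/\kappa$ remaining iterations returns with probability at least $e^{-\lambda X}$. The proof is by induction on the number of remaining iterations. Either the walk returns immediately, or Lemma~\ref{lem:progress} and the induction hypothesis give probability at least $e^{-\lambda\delta}e^{-\lambda(X-\delta)}$.

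Run $\lceil5e^{\lambda D}\rceil$ independent walks for each value of $\rho$, and output the returned vector with the least $\max_i\widehat L_i$. With probability at least $0.99$, a walk with the correct $\rho$ returns. Then (P2) gives
\[
R(\widehat\vw)\le\kappa\rho^2+\epsilon'\le C\,\OPT+(C+1)\epsilon'\le C\,\OPT+\epsilon .
\]
The running time follows from $\lambda D=O((\log K)^{2/a}\log C/C^3)$. For the two ratios at the end of the theorem, this quantity is $O(\log K)$.
\end{proof}

\section{Conclusion}

The per-group assumptions of \cite{CLKD26} can be replaced by assumptions on the population, with a constant ratio and polynomial time, when the population is sub-Gaussian. Under rETH, this fails for every tail exponent in $[1,2)$. For log-concave populations, we determined the resulting loss up to powers of $\log\log K$. Two questions remain. For subexponential populations that are not log-concave, our bounds place the optimal exponent of $\log K$ between $1/3$ and $1/2$. Also, our lower bound requires the learner to output a neuron, as in \cite{CLKD26}, and it leaves open the best ratio for general predictors.

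\clearpage
\appendix
\begin{center}{\LARGE\bfseries Supplementary Material}\end{center}

\paragraph{Organization}
Appendix~\ref{app:related} compares our results and techniques with earlier work. Appendix~\ref{app:prelim} proves Lemmas~\ref{lem:hash} and~\ref{lem:pi}, and Appendix~\ref{app:pre} proves Lemma~\ref{lem:pre}.

\section{Additional Related Work}\label{app:related}

\paragraph{Distributionally Robust Neurons}
Before \cite{CLKD26}, Li et al.\ \cite{LKDD24} studied reweightings of individual examples. They place the distributional assumptions on the worst-case distribution and require a large $\chi^2$ penalty, which keeps that distribution close to the reference. For the identity activation, the worst-group loss is convex, and fast high-accuracy algorithms are known \cite{MP26}. The hardness proved here comes from the flat part of the ReLU.

\paragraph{Time versus Accuracy for Proper Learners}
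Goel et al.\ \cite{GKMR21} show that fitting a bounded ReLU to additive error $\epsilon$ takes time $2^{\Theta(1/\epsilon^2)}$, under a hypothesis about Densest $k$-Subgraph. For halfspaces with margin $\gamma$, Diakonikolas, Kane, and Manurangsi \cite{DKM19} show under rETH that every constant ratio needs time $2^{(1/\gamma)^{2-o(1)}}$. They give faster algorithms for larger ratios, and they exclude ratios $(1/\gamma)^c$ in polynomial time, for some $c>0$, under the Sliding Scale Conjecture. Both papers encode a combinatorial solution as a normalized indicator vector, as we do. The freedom to use many groups is what allows us to obtain the exact exponent of a growing ratio from rETH alone.

\paragraph{Gap-Creating Reductions}
Checking agreement between long local assignments through short fingerprints is central to \cite{KLM19}. Soundness against lists of assignments is studied in \cite{GRS24}. Proposition~\ref{prop:sound} combines these themes with the fact that expanders preserve the $\ell_1$ norm of sparse vectors \cite{BGIKS08}. Our application additionally requires a near-linear number of cells, lists almost as large as the alphabet, and short lines. The two levels of hashing provide these three properties together.

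\section{Supplementary Preliminaries}\label{app:prelim}

\begin{proof}[Proof of Lemma~\ref{lem:hash}]
Fix a nonempty $S$ with $|S|\le\ell$, and reveal the $r|S|$ values $g_j(x)$, $x\in S$, one at a time. Each repeats an earlier value of the same map with conditional probability at most $\ell/m\le\eta/8$. The probability of at least $t=\lceil\eta r|S|\rceil$ repetitions is therefore at most
\[
\binom{r|S|}{t}(\eta/8)^t\le(e/8)^t\le(200|\Sigma|)^{-|S|}.
\]
Summing over $S$ gives at most $1/199$. This proves the first assertion.

For (a), let $S$ be the set of $x$ such that $g_j(x)\in T_j$ for at least half of the indices $j$. A subset $S'\subseteq S$ of size $\ell$ would satisfy $\E_j|g_j(S')|\le\ell/4+\ell/2<(1-\eta)\ell$, contradicting expansion. Thus $|S|<\ell$. Every $x\notin S$ has $g_j(x)\notin T_j$ for more than half of the indices, which gives the bound on $\mu(S^c)$.

For (c), let $S$ be the support of $\mu$. In both (b) and (c), order $S$ by nonincreasing $|\mu(x)|$. Call $x\in S$ \emph{$j$-hidden} if an earlier point has the same image under $g_j$, and let $\theta_x$ be the fraction of such $j$. Expansion gives $\sum_{x\in S'}\theta_x\le\eta|S'|$ for every initial segment $S'$ of $S$. Summation by parts yields
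\[
\sum_{x\in S}\theta_x|\mu(x)|\le\eta\sum_{x\in S}|\mu(x)|.
\]
For (b), let $D_j(l)$ be the earliest point of $S$ with image $l$, or any point if there is none. This decoder fails only outside $S$ or at $j$-hidden points. For (c), the triangle inequality gives $\|g_j\mu\|_1\ge\|\mu\|_1-2\sum_{x\text{ $j$-hidden}}|\mu(x)|$. Averaging over $j$ gives $\E_j\|g_j\mu\|_1\ge(1-2\eta)\|\mu\|_1\ge\|\mu\|_1/2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pi}]
In terms of Euler's gamma function, the variance of a coordinate is $\Gamma(3/a)/(4\Gamma(1/a))$. It decreases from $1/2$ to $1/8$ as $a$ ranges over $[1,2]$.

For $a>1$, a coordinate satisfies $\log\E e^{tx_j}=O(t^2+|t|^{a/(a-1)})$ for all $t$. For $a=1$, it satisfies $\log\E e^{tx_j}=O(t^2)$ for $|t|\le1$. The exponents in these bounds are at least $2$, so independence gives the same bounds for $\vu\cdot\vx$ when $\|\vu\|_2=1$. For $r\ge1$, Chernoff's inequality then bounds $\Pr[|\vu\cdot\vx|\ge r]$ by $2e^{-\Omega(r^a)}$, and Chebyshev's inequality bounds it by $1/2$. The geometric mean of the two bounds gives Assumption~\ref{as:tail}.

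For unit vectors $\vu,\vv$, symmetry and the Cauchy--Schwarz inequality give
\[
\E\big[(\vv\cdot\vx)^2\Ind\{\vu\cdot\vx\ge\gamma\}\big]\ge\frac12\Big(\frac18-\sqrt{\E(\vv\cdot\vx)^4\,\Pr[|\vu\cdot\vx|<\gamma]}\Big).
\]
The fourth moment is bounded. The variable $\vu\cdot\vx$ is log-concave with variance at least $1/8$, so its density is bounded by an absolute constant. For a sufficiently small constant $\gamma$, the right side is at least $1/32$.
\end{proof}

\section{Proof of the Preprocessing Lemma}\label{app:pre}

\begin{proof}[Proof of Lemma~\ref{lem:pre}]
\textbf{1. The starting point.} This step is the sharpness argument of \cite{WZDD23}, specialized to a uniform margin. Consider the convex surrogate
\[
F(\vw)=\E_{p_0}\int_0^{\vw\cdot\vx}(\sigma(t)-y)\,dt,\qquad \nabla F(\vw)=\E_{p_0}(\sigma(\vw\cdot\vx)-y)\vx .
\]
By Assumption~\ref{as:tail}, there is a constant $T\ge1$ with $\E_{p_0}[(\vu\cdot\vx)^2\Ind\{|\vu\cdot\vx|>T\}]\le\zeta/2$ for all unit $\vu$. Let $\vw\ne\vw'$ with $\|\vw'\|_2\le\|\vw\|_2$, and let $\vu$ be the unit vector in the direction of $\vw-\vw'$.

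Suppose that $\vw\cdot\vx\ge\gamma\|\vw\|_2$ and $|\vu\cdot\vx|\le T$. The interval between $\vw\cdot\vx$ and $\vw'\cdot\vx$ then has length at most $2T\|\vw\|_2$. It either lies in $[0,\infty)$ or contains $[0,\gamma\|\vw\|_2]$. In both cases, the average slope of $\sigma$ on it is at least $\alpha\gamma/(2T)$. Monotonicity of $\sigma$ and Assumption~\ref{as:margin} give
\[
(\nabla F(\vw)-\nabla F(\vw'))\cdot(\vw-\vw')\ge c_0\|\vw-\vw'\|_2^2,\qquad c_0=\frac{\alpha\gamma\zeta}{4T}.
\]
Thus $F$ is $c_0$-strongly convex.

We can sample from $p_0$ by choosing a group uniformly. The stochastic gradients of $F$ on $\cB(W)$ have second moment $O(d(W+M)^2)$. Projected stochastic gradient descent with averaging therefore finds, in polynomial time and with probability $0.99$, a point $\vw_0\in\cB(W)$ with $F(\vw_0)\le F(\vw_*)+\epsilon'$. The population loss of $\vw_*$ is at most $\OPT$, so the Cauchy--Schwarz inequality gives $\|\nabla F(\vw_*)\|_2=O(\sqrt{\OPT})$. Hence
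\[
\tfrac{c_0}{2}\|\vw_0-\vw_*\|_2^2\le\epsilon'+O(\sqrt{\OPT})\,\|\vw_0-\vw_*\|_2 ,
\]
which implies (P1).

\textbf{2. Splitting the covariates.} Let $q=2\log K\ge2$. Assumption~\ref{as:tail} gives $(\E_{p_0}|\vu\cdot\vx|^q)^{1/q}=O(q^{1/a})$ for unit $\vu$. We claim that every orthogonal projection $P$ of rank at most $r$ satisfies
\begin{equation}\label{eq:strong}
(\E_{p_0}\|P\vx\|_2^q)^{1/q}=O\big(\sqrt{\Lambda_0r}+q^{1/a}\big).
\end{equation}
In the log-concave case, this is Fact~\ref{fact:paouris} applied to $P\vx$. In general, let $\vg$ be a standard Gaussian vector in the range of $P$. Then $(\E_{\vg}|\vg\cdot\vx|^q)^{1/q}=\Theta(\sqrt q)\|P\vx\|_2$ and $(\E\|\vg\|_2^q)^{1/q}=O(\sqrt r+\sqrt q)$. Exchanging the expectations over $\vx$ and $\vg$ bounds the left side of \eqref{eq:strong} by $O(q^{1/a}(\sqrt r+\sqrt q)/\sqrt q)$, as claimed.

Take $r=\lceil(\log K)^{2/a}/\Lambda_0\rceil$. Since $p_i\le Kp_0$ and $K^{1/q}\le2$, there is $s_1=O((\log K)^{1/a})$ such that
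\[
(\E_{p_i}\|P\vx\|_2^q)^{1/q}\le s_1
\]
for every group and every projection of rank at most $r$.

We have $\E_{p_i}\|\vx\|_2^4=O(Kd^2)$. By Chebyshev's inequality in Frobenius norm, polynomially many samples therefore estimate all the matrices $\Sigma_i=\E_{p_i}\vx\vx^\top$ to operator-norm error $1$, with probability $0.99$. Let $P_i$ project onto the top $\min\{r,d\}$ eigenvectors of the estimate. If $r<d$, the $r$th eigenvalue of the estimate is at most $\operatorname{tr}(P_i\Sigma_i)/r+1\le s_1^2/r+1$. In all cases,
\[
(\mI-P_i)\Sigma_i(\mI-P_i)\preceq(s_1^2/r+2)\mI\preceq O(\Lambda_0)\mI .
\]
Define $\vb_i(\vx)=P_i\vx\,\Ind\{\|P_i\vx\|_2\le es_1\}$. The truncated part satisfies
\[
\E_{p_i}\big[\|P_i\vx\|_2^2\,\Ind\{\|P_i\vx\|_2>es_1\}\big]\le(es_1)^2e^{-q}=O(1).
\]
Consequently, the second-moment matrix of $\vx-\vb_i(\vx)$ under $p_i$ is at most $(\Lambda-1)\mI$ for some $\Lambda=O(\Lambda_0)$. Set $s=\max\{es_1,\sqrt\Lambda\}$.

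\textbf{3. Passing to samples.} Form each $\widehat p_i$ from $n'$ fresh samples. Since $\|\vx-\vb_i(\vx)\|_2\le\|\vx\|_2$, the same use of Chebyshev's inequality gives (P3) with probability $0.99$ for polynomial $n'$.

For a fixed example $(\vx,y)$, the function $t\mapsto(\sigma(t)-y)^2-y^2$ vanishes at zero and is $2(W\|\vx\|_2+M)$-Lipschitz on $|t|\le W\|\vx\|_2$. Symmetrization and the contraction inequality give
\[
\E\sup_{\vw\in\cB(W)}|\widehat L_i(\vw)-L_i(\vw)|
=O\Bigg(\frac{M^2+W\sqrt{\E_{p_i}(W\|\vx\|_2+M)^2\|\vx\|_2^2}}{\sqrt{n'}}\Bigg).
\]
For polynomial $n'$, this is at most $\epsilon'/(100K)$. Markov's inequality and a union bound over the groups give (P2) with probability $0.99$. The total failure probability is at most $0.04$.
\end{proof}

\end{document}
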